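\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\mathbf t}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\Jl}{J^*_{\mathrm{loc}}}
\newcommand{\Jm}{J^*_{\mathrm{mean}}}

\title{Quickest detection of the $k$-th change in coupled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats quickest detection of the $k$-th of $N$ change points in a coupled system of It\^o processes whose signals are proportional in magnitude. An alarm is false if fewer than $k$ changes occur. Time is measured by signal energy and delay by Lorden's worst case, and $N$ may grow as fast as any fixed power of the false alarm parameter $\gamma$.

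For equal signal strengths, and a false alarm probability of at most $1/\gamma$ in every unit interval, the optimal delay is shown to be
\[
\Big(\sqrt{\log((N-k+1)\gamma)}+\mu_k\Big)^2+\cO(\log\log\gamma),
\]
where $\mu_k$ is the expected maximum of $k$ independent $N(0,\frac12)$ variables. It is attained by a vote among CUSUMs which, for $k\ge2$, are tuned to a weaker signal than the true one. Every symmetric monotone stopping region for the correctly tuned CUSUMs loses at least $\log k-\cO(\log\log\gamma)$, which is a constant factor when $k$ is a power of $\gamma$. First-order formulas are obtained for unequal strengths and, when $k$ is a power of $\gamma$, for independent discrete-time observations with general equivalent laws. In the latter case a R\'enyi divergence replaces the Kullback--Leibler divergence.

If only the mean time to a false alarm is constrained, the optimal delay for equal strengths is instead $\log((N-k+1)\gamma)+\cO(1)$, and the remainder is $-1+o(1)$ when $\log N=o(\log\gamma)$.
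\end{abstract}

\section{Introduction}

A structure with built-in redundancy does not fail when its first component does. Suppose that $N$ sensors watch its components, that a fault in a component produces a signal in the corresponding sensor, and that the structure tolerates $k-1$ faults but not $k$. The event to be detected is then the $k$-th of $N$ unknown change points. The cases $k=1$ and $k=N$ describe series and parallel systems.

We work in the model of Zhang, Hadjiliadis, Sch\"afer and Poor \cite{ZHSP}. The signal in each sensor may depend on the past of all sensors, and the signals are proportional in magnitude. Time is measured by accumulated signal energy, as in Moustakides \cite{Mous}, and delay is measured in the worst-case sense of Lorden \cite{Lorden}. We consider two standard ways of controlling false alarms. The \emph{local} constraint, of the type introduced by Lai \cite{Lai}, bounds the probability of a false alarm in each unit interval by $1/\gamma$. The \emph{mean} constraint bounds the mean time to a false alarm below by $\gamma$.

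For $k=1$ and fixed $N$, the first alarm among $N$ cumulative sum (CUSUM) rules is optimal up to an additive constant \cite{HZP,ZHSP,ZRH,FS}. Less is known for $k\ge2$. Amini and Nguyen \cite{AN} study functionals of several change points in a Bayesian setting. The closest minimax result is that of Zou, Veeravalli, Li and Towsley \cite{ZVLT}. For fixed $N$ and the mean constraint, they prove first-order optimality of the Spartan CUSUM, which adds the $N-k+1$ smallest CUSUM statistics. Related rules are analyzed in \cite{FBL}, and Banerjee and Fellouris \cite{BF} find a term of order $\sqrt{\log\gamma}$ in the delay of voting rules. These results do not decide whether such a term is unavoidable in detecting the $k$-th change, or what happens in a large network. The large-network results of \cite{XS,Chan} concern a null hypothesis with no changes at all.

We answer both questions, uniformly over $1\le k\le N\le\gamma^a$ for any fixed $a$. Put $m=N-k+1$ and suppose that the signals have equal strength. Under the local constraint the optimal delay is
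\[
\big(\sqrt{\log(m\gamma)}+\mu_k\big)^2+\cO(\log\log\gamma),
\]
where $\mu_1=0$ and $\mu_k\sim\sqrt{\log k}$ as $k\to\infty$. For fixed $k$ this gives the sharp coefficient of $\sqrt{\log\gamma}$. When $k$ is a power of $\gamma$, the leading term itself changes. The slowest of $k$ affected sensors then behaves as though its signal were weaker than it is, and our rule tunes every CUSUM to that weaker signal. Voting with the ordinary CUSUMs, and the Spartan CUSUM, lose first-order optimality in this regime, although the signal is completely known.

Under the mean constraint the term $\mu_k$ disappears, and the optimal delay is $\log(m\gamma)+\cO(1)$. For example, consider the last of $N\sim\gamma$ changes. To first order, the optimal delay is $4\log\gamma$ under the local constraint and $\log\gamma$ under the mean constraint, whereas voting with ordinary CUSUMs needs $(3+2\sqrt2)\log\gamma$ under either.

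Several ingredients have precedents. Expected Gaussian maxima occur in the sample sizes of multihypothesis sequential tests \cite{DTV}. Sums of square roots of logarithms describe exact support recovery in a Gaussian vector \cite{BNST}, and fixed-sample tests of the number of nonzero means are studied in \cite{CV}. Our R\'enyi formula reflects the classical trade-off between error exponents \cite{Blahut}. The lower bound under the mean constraint starts from an argument of Moustakides \cite{Mous}.

Section 2 formulates the problem, and \S3 introduces the detuned voting rule. In \S4 we derive upper and lower bounds on the delay. Section 5 contains the optimality theorems for the local constraint, and \S6 treats the mean constraint. Four auxiliary lemmas are proved in the appendices. Throughout,
\[
m=N-k+1,\qquad \ell=\log\gamma,\qquad H=\log(m\gamma).
\]
We fix $a>0$, assume $1\le k\le N\le\gamma^a$, and take $\gamma$ large. Unless stated otherwise, implied constants depend only on $a$.

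\section{Mathematical formulation}

For $\bt=(\tau_1,\dots,\tau_N)\in[0,\infty]^N$, the observations satisfy
\[
dZ^{(i)}_t=\alpha^{(i)}_t\mathbf 1_{\{t>\tau_i\}}\,dt+dw^{(i)}_t,\qquad i=1,\dots,N,
\]
under $P_\bt$. The $w^{(i)}$ are independent standard Brownian motions, and each $\alpha^{(i)}$ is a known predictable functional of all $N$ observed paths. A stopping rule may randomize by means of a further independent Brownian motion $Z^{(0)}$. Let $\{\F_t\}$ be the right-continuous filtration of $Z^{(0)},\dots,Z^{(N)}$. We write $P_S$ for the law under which the sensors in $S$ change at time $0$ and the others never change.

\begin{assumption}
There are constants $1=\beta_1\le\dots\le\beta_N$ such that $|\alpha^{(i)}_t|=\beta_i|\alpha^{(1)}_t|$.
\end{assumption}

We speak of \emph{equal strengths} if every $\beta_i$ is $1$. The energy clock is\footnote{In \cite{ZHSP} the clock is that of the strongest signal. We use the weakest, which governs the delay. On the clock of the strongest signal, delays are multiplied by $\beta_N^2$. This factor is missing from the expansions in \S5.2 of \cite{ZHSP}, which we do not use.}
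\[
A_t=\int_0^t\tfrac12(\alpha^{(1)}_r)^2\,dr.
\]

\begin{assumption}
Every $P_\bt$ exists and is locally equivalent to Wiener measure, with the Girsanov density. Under each $P_\bt$, almost surely, $A_t<\infty$ for all finite $t$ and $A_\infty=\infty$.
\end{assumption}

Let $\tau_{(k)}$ be the $k$-th smallest change point. The delay of a stopping rule $T$ is
\[
J(T)=\sup_{\bt:\ \tau_{(k)}<\infty}\operatorname{ess\,sup}E_\bt\big\{(A_T-A_{\tau_{(k)}})^+\mid\F_{\tau_{(k)}}\big\}.
\]
Call $\bt$ \emph{harmless} if $\tau_{(k)}=\infty$. In that case at least $m$ sensors never change. The two false alarm constraints are
\begin{align}
P_\bt(s\le A_T\le s+1)&\le1/\gamma&&\text{for all $s\ge0$ and all harmless $\bt$},\label{loc}\\
E_\bt\{A_T\}&\ge\gamma&&\text{for all harmless $\bt$}.\label{mean}
\end{align}
Let $\Jl$ and $\Jm$ be the infima of $J(T)$ under \eqref{loc} and \eqref{mean}. For $k=1$ and equal strengths, the second problem is the one studied in \cite{ZHSP}. Condition \eqref{loc} gives $P_\bt(A_T\le s)\le(s+1)/\gamma$, and hence $E_\bt\{A_T\}\ge\gamma/2-1$.

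We now pass to the energy scale. Define
\[
A^{-1}_s=\inf\{t:A_t>s\},\qquad \G_s=\F_{A^{-1}_s},\qquad
X_i(s)=\frac1{\beta_i}\int_0^{A^{-1}_s}\alpha^{(i)}_t\,dZ^{(i)}_t,
\]
and put $\sigma_i=A_{\tau_i}$ and $\sigma=A_{\tau_{(k)}}$.

\begin{lemma}\label{clock}
Under $P_\bt$ there is a standard $\{\G_s\}$-Brownian motion $(B_0,\dots,B_N)$ such that
\[
X_i(s)=\sqrt2B_i(s)+2\beta_i(s-\sigma_i)^+,\qquad i=1,\dots,N.
\]
The process $B_0$ is observable and independent of $Z^{(1)},\dots,Z^{(N)}$. On $\G_s$,
\begin{equation}\label{LR}
\frac{dP_S}{dP_\emptyset}=\prod_{i\in S}\exp\big(\beta_iX_i(s)-\beta_i^2s\big).
\end{equation}
For each stopping rule $T$, $A_T$ is a $\{\G_s\}$-stopping time and $\F_T\subset\G_{A_T}$. Every $\{\G_s\}$-stopping time equals $A_T$ for some $T$.
\end{lemma}

We may therefore identify a rule with $\theta=A_T$ and write $J(\theta)$. The coupling makes the $\sigma_i$ stopping times, which may depend on the noise in any sensor. The arguments below allow for this dependence.

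\section{The detuned voting rule}

For $\lambda>0$ let
\[
v_i^\lambda(s)=\lambda X_i(s)-\lambda^2s,\qquad y_i^\lambda(s)=v_i^\lambda(s)-\min_{r\le s}v_i^\lambda(r).
\]
This is the CUSUM statistic for a signal of amplitude $\lambda$. The likelihood ratio corresponds to $\lambda=\beta_i$. For equal strengths we write $u_i=v_i^1$ and $y_i=y_i^1$, and call $y_i$ the \emph{ordinary} CUSUM.

A bar indicates that a statistic is computed from $\sqrt2B_i$ in place of $X_i$. The processes $\bar y_i^\lambda$ are independent across $i$, and $\bar y_i^\lambda=y_i^\lambda$ up to time $\sigma_i$.

\begin{lemma}\label{tail}
There is $C_0=C_0(a)\ge1$ such that, for $0<\lambda\le\sqrt{1+a}$ and $s,x\ge0$,
\[
P\Big(\max_{s\le r\le s+1}\bar y^\lambda_i(r)\ge x\Big)\le C_0e^{-x}.
\]
Moreover, $P(\bar y_i(s)\ge x)\ge\frac12e^{-x}$ for $s\ge x$.
\end{lemma}

Given tunings $\lambda_i\le\sqrt{1+a}$ and thresholds $h_i$, define the voting rule
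\begin{equation}\label{vote}
V=\inf\big\{s\ge0:\ y_i^{\lambda_i}(s)\ge h_i\text{ for at least $k$ indices }i\big\}.
\end{equation}
Let $G_1,G_2,\dots$ be independent $N(0,\frac12)$ variables, so that $P(G_i>x)\le e^{-x^2}$ for $x\ge0$.

\begin{proposition}\label{voteprop}
\textup{(i)} If $Q$ is a set of $m$ sensors that never change, then
\[
P_\bt(s\le V\le s+1)\le C_0\sum_{i\in Q}e^{-h_i}.
\]
\textup{(ii)} If $S$ is a set of $k$ sensors that have changed by a finite stopping time $\rho$, then
\[
P_\bt(V>\rho+s\mid\G_\rho)\le P\big((2\beta_i\lambda_i-\lambda_i^2)s+2\lambda_i\sqrt s\,G_i<h_i\text{ for some }i\in S\big).
\]
\end{proposition}

\begin{proof}
Any $k$ sensors include a member of $Q$, so (i) follows from Lemma \ref{tail}. For (ii), use $y_i^\lambda(\rho+s)\ge v_i^\lambda(\rho+s)-v_i^\lambda(\rho)$ and Lemma \ref{clock}.
\end{proof}

\section{Asymptotic analysis}

Let $\xi=\max_{i\le k}G_i$ and $\mu=\mu_k=E\xi$. We use two classical facts, from \cite[\S28.6]{Cramer} and \cite[Theorem 5.8]{BLM}:
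\begin{equation}\label{gauss}
0\le\log k-\mu_k^2=\cO(\log\log(3k)),\qquad P(|\xi-\mu|>z)\le2e^{-z^2}.
\end{equation}
Define
\[
F_x(s)=P(s-2\sqrt s\,\xi\le x),\qquad d(x)=\big(\mu+\sqrt{\mu^2+x}\big)^2.
\]
For equal strengths, $F_x(s)=P_S(\min_{i\in S}u_i(s)\le x)$ when $|S|=k$. The next lemma converts estimates at fixed times into estimates of a mean.

\begin{lemma}\label{passage}
Suppose that $\mu^2+x$ lies between two positive constant multiples of $\ell$, and let $\Theta$ be a nonnegative random variable.

\textup{(i)} If $P(\Theta>s)\le F_x(s)$ for all $s>0$, then $E\Theta\le d(x)+\cO(1)$.

\textup{(ii)} If $P(\Theta>s)\ge F_x(s)-\cO(1/\ell)$ for $|s-d(x)|\le\ell^{4/5}$, then $E\Theta\ge d(x)-\cO(1)$.
\end{lemma}

In this range of $x$ we also have $d'(x)=\cO(1)$. Set
\begin{equation}\label{D}
D=(\sqrt H+\mu)^2,\qquad \lambda_*=\frac{\sqrt H}{\sqrt H+\mu}\in\Big[\frac1{1+\sqrt a},1\Big].
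\end{equation}
Let $V_*$ be the rule \eqref{vote} with $\lambda_i=\lambda_*$ and $h_i=h=H+\log C_0$ for all $i$.

\begin{proposition}\label{upper}
For equal strengths, $V_*$ satisfies \eqref{loc} and $J(V_*)\le D+\cO(1)$.
\end{proposition}

\begin{proof}
Proposition \ref{voteprop}(i) gives \eqref{loc}. By part (ii), conditionally on $\G_\sigma$, the variable $\Theta=(2-\lambda_*)^2(V_*-\sigma)^+$ satisfies $P(\Theta>s)\le F_x(s)$ with
\[
x=\frac{2-\lambda_*}{\lambda_*}\,h=H+2\mu\sqrt H+\cO(1).
\]
Thus $d(x)=(\sqrt H+2\mu)^2+\cO(1)=(2-\lambda_*)^2D+\cO(1)$, and Lemma \ref{passage}(i) applies.
\end{proof}

For the lower bound we compare a random set of $k$ changes with a random set of $k-1$ changes.

\begin{lemma}\label{test}
Let $\nu_0$ and $\nu_1$ be equivalent probability measures. Under $P_S$, let $Y_1,\dots,Y_N$ be independent, with law $\nu_1$ for $i\in S$ and $\nu_0$ otherwise. Put $L_i=(d\nu_1/d\nu_0)(Y_i)$. Suppose that a randomized test $\varphi$ satisfies $E_U\varphi\le\varepsilon$ whenever $|U|=k-1$. Then, for $z>0$ and $0<\lambda\le1$,
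\begin{equation}\label{testineq}
\binom Nk^{-1}\sum_{|S|=k}E_S(1-\varphi)\ \ge\
P_{\{1,\dots,k\}}\Big(\min_{i\le k}L_i\le\frac{mz}k\Big)-2z\varepsilon-m\Big(\frac k{mz}\Big)^\lambda E_\emptyset L_1^\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar P_j$ be the average of $P_S$ over $|S|=j$, and let $e_j$ be the $j$-th elementary symmetric polynomial in $L_1,\dots,L_N$. Then
\[
\Lambda:=\frac{d\bar P_k}{d\bar P_{k-1}}=\frac km\,\frac{e_k}{e_{k-1}}.
\]
If $|U|=k-1$, every $k$-set contains an index outside $U$. Hence $e_k\le e_{k-1}\sum_{j\notin U}L_j$. Given a $k$-set $S$, obtain $U$ by deleting an index that minimizes $L_i$. This yields
\[
\Lambda\le\frac km\Big(\min_{i\in S}L_i+\sum_{j\notin S}L_j\Big).
\]
Since $(\sum L_j)^\lambda\le\sum L_j^\lambda$, Markov's inequality gives
\[
P_S\Big(\sum_{j\notin S}L_j>\frac{mz}k\Big)\le m\Big(\frac k{mz}\Big)^\lambda E_\emptyset L_1^\lambda.
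\]
Combine these bounds with $\bar E_k\varphi\le2z\varepsilon+\bar P_k(\Lambda>2z)$.
\end{proof}

\begin{proposition}\label{lower}
Let $1\le k'\le k$, $1\le m'\le m$ and $N'=k'+m'-1$. Every rule $\theta$ satisfying \eqref{loc} has
\[
\beta_{N'}^2J(\theta)\ge\big(\sqrt{\log(m'\gamma)}+\mu_{k'}\big)^2-\cO(\log\ell).
\]
\end{proposition}

\begin{proof}
Call sensors $1,\dots,N'$ active. Let $k-k'$ of the others change at time $0$, and let the remaining $m-m'$ never change. If $k'-1$ active sensors change at time $0$, the configuration is harmless. If $k'$ of them do, then $\tau_{(k)}=0$.

Fix $s>0$. By \eqref{LR}, the variables $X_i(s)/(2\sqrt s)$, $i\le N'$, are sufficient on $\G_s$ for this family of configurations. They are independent and normal, with variance $\frac12$ and mean $\beta_i\sqrt s$ or $0$. They can be simulated from independent normal variables $Y_i$ with variance $\frac12$ and mean $r=\beta_{N'}\sqrt s$ or $0$: multiply $Y_i$ by $\beta_i/\beta_{N'}$ and add independent noise. Consequently, under each configuration in the family, $\{\theta\le s\}$ has the same probability as rejection by a single randomized test based on $Y_1,\dots,Y_{N'}$. By \eqref{loc}, this test has level $\varepsilon=\cO(\ell/\gamma)$ when $r^2=\cO(\ell)$.

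In the rest of the proof, compute $H,\mu,D,\lambda_*,F_x$ and $d$ with $(k',m')$ in place of $(k,m)$. Apply Lemma \ref{test} with $z=\gamma/\ell^2$ and $\lambda=\lambda_*$. Here $L_i=\exp(2rY_i-r^2)$, so the first term on the right of \eqref{testineq} is $F_x(r^2)$, where
\[
x=H-\log k'-2\log\ell.
\]
By \eqref{gauss}, $\mu^2+x=H-\cO(\log\ell)$, and hence $d(x)=D-\cO(\log\ell)$. The second term is $\cO(1/\ell)$.

For the third term, use $E_\emptyset L_1^\lambda=e^{-\lambda(1-\lambda)r^2}$ and the identity
\[
\lambda_*(1-\lambda_*)D=\lambda_*\mu^2+(1-\lambda_*)H.
\]
They show that its logarithm equals
\[
-\ell+\lambda_*(1-\lambda_*)(D-r^2)+\lambda_*(\log k'-\mu^2+2\log\ell).
\]
This is at most $-\ell/2$ when $|r^2-d(x)|\le\ell^{4/5}$.

Lemma \ref{passage}(ii) therefore applies to $\Theta=\beta_{N'}^2\theta$ when the changed active sensors form a uniformly random $k'$-set. Under this mixture the mean of $\theta$ is at most $J(\theta)$.
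\end{proof}

\section{Asymptotic optimality of detuned voting}

\subsection{Equal signal strengths}

\begin{theorem}\label{main}
For equal strengths, uniformly over $1\le k\le N\le\gamma^a$,
\[
\Jl=\Big(\sqrt{\log((N-k+1)\gamma)}+\mu_k\Big)^2+\cO(\log\log\gamma).
\]
The detuned voting rule $V_*$ satisfies \eqref{loc} and $J(V_*)-\Jl=\cO(\log\log\gamma)$.
\end{theorem}

\begin{proof}
Combine Proposition \ref{upper} with Proposition \ref{lower} for $k'=k$ and $m'=m$.
\end{proof}

\begin{remark}
For fixed $N$ the formula reads $\log\gamma+2\mu_k\sqrt{\log\gamma}+\cO(\log\log\gamma)$; for instance, $2\mu_2=\sqrt{2/\pi}$. If $k=\gamma^{b+o(1)}$ and $m=\gamma^{c+o(1)}$, it gives $\Jl\sim(\sqrt{1+c}+\sqrt b)^2\log\gamma$.
\end{remark}

\subsection{Unequal signal strengths}

With unequal strengths, a few weak sensors compete with a larger group of stronger ones. Define
\[
D_\beta=\max_{1\le j\le N}\beta_j^{-2}\Big(\sqrt{\log((m\wedge j)\gamma)}+\sqrt{\log(k\wedge j)}\Big)^2.
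\]
Since $\beta_1=1\le\beta_j$, we have $\ell\le D_\beta=\cO(\ell)$.

\begin{theorem}\label{unequal}
Uniformly over $1\le k\le N\le\gamma^a$ and $1=\beta_1\le\dots\le\beta_N$,
\[
\Jl=D_\beta+\cO\big(\sqrt{\log\gamma\,\log\log\gamma}\big),
\]
and a rule of the form \eqref{vote} attains this expansion.
\end{theorem}

\begin{proof}
For the lower bound, fix $j$ and take $k'=\lceil(k\wedge j)/2\rceil$ and $m'=\lceil(m\wedge j)/2\rceil$. Then $N'\le j$, so $\beta_{N'}\le\beta_j$. Apply Proposition \ref{lower} and \eqref{gauss}.

For the upper bound put
\[
h_j=\log\big(C_0\gamma(m\wedge j)(1+\log N)\big),\qquad
s_*=\max_j\beta_j^{-2}\Big(\sqrt{h_j}+\sqrt{\log(k\wedge j)+3\log\ell}\Big)^2,
\]
and $\lambda_j=\sqrt{h_j/s_*}$. Then $\lambda_j^2\le h_j/h_1\le1+a$ and $s_*=D_\beta+\cO(\sqrt{\ell\log\ell})$.

The sum of $1/(n\wedge j)$ over any $n$ distinct indices $j$ is at most $1+\log n$. With $n=m$, Proposition \ref{voteprop}(i) gives \eqref{loc}. At $s=s_*$, the inequality for sensor $j$ in Proposition \ref{voteprop}(ii) becomes $G_j<\sqrt{h_j}-\beta_j\sqrt{s_*}$. Its probability is at most $\ell^{-3}/(k\wedge j)$. Summing with $n=k$, we see that after $\sigma$ the rule survives each successive interval of length $s_*$ with conditional probability $\cO(\ell^{-2})$. Hence $J(V)\le s_*+o(1)$.
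\end{proof}

\subsection{The loss from using ordinary CUSUMs}

Assume equal strengths. Call $R\subset[0,\infty)^N$ a \emph{symmetric monotone region} if it is closed, is invariant under permutations, and contains $y'$ whenever it contains some $y\le y'$. Let $\theta_R$ be the first entrance time of $(y_1,\dots,y_N)$ into $R$. This class includes ordinary voting, the sum of the CUSUMs, and the Spartan CUSUM.

\begin{theorem}\label{ordinary}
For equal strengths, uniformly over $1\le k\le N\le\gamma^a$, the infimum of $J(\theta_R)$ over symmetric monotone regions, under either \eqref{loc} or \eqref{mean}, is
\[
\Big(\mu_k+\sqrt{\mu_k^2+H}\Big)^2+\cO(\log\log\gamma).
\]
It exceeds $\Jl$ by at least $\log k-\cO(\log\log\gamma)$.
\end{theorem}

\begin{proof}
The main term is $d(H)$, and $d(H)-D\ge\mu^2$. Thus the last assertion follows from the first. Ordinary voting with a suitable threshold $H+\cO(1)$ meets both constraints. Its delay is at most $d(H)+\cO(1)$, by Proposition \ref{voteprop} and Lemma \ref{passage}(i).

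For the lower bound, either constraint gives a mean time to false alarm of at least $\gamma/3$. Put $x=H-2\log\ell$ and $s_1=2d(H)$. Gaussian tail bounds and $N\le\gamma^a$ allow two choices. First, choose $b=\cO(\ell)$ so that $k$ CUSUMs changed at time $0$ all stay below $b$ until $s_1$ with probability at least $1-1/\gamma$. Second, choose $s_2=\cO(\ell)$, with $s_2\ge x$, so that $k-1$ such CUSUMs all stay above $b$ on $[s_2,s_2+s_1]$ with probability at least $\frac12$.

Let $p$ be the probability of the event
\begin{equation}\label{section}
(\underbrace{b,\dots,b}_{k-1},x,\bar y_{k+1}(s),\dots,\bar y_N(s))\in R\quad\text{for some }s\le s_1.
\end{equation}
We claim that $p=\cO(1/\ell)$. Work under $P_U$, with $|U|=k-1$, on a block $[0,s_2+s_1]$. Restarting a CUSUM at zero can only decrease it. For $i\notin U$, restart the other $m-1$ unchanged CUSUMs at time $s_2$. Let $\mathcal E_i$ be the event that they realize \eqref{section}, and that $y_i\ge x$ at the first moment they do. Independence and Lemma \ref{tail} give
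\[
P_U(\mathcal E_i)\ge\tfrac12pe^{-x},\qquad P_U(\mathcal E_i\cap\mathcal E_j)=\cO(\ell^2e^{-2x})\quad(i\ne j).
\]
If some $\mathcal E_i$ occurs and the CUSUMs in $U$ stay above $b$ on $[s_2,s_2+s_1]$, the vector enters $R$. Put $q=me^{-x}=\ell^2/\gamma$. By Bonferroni's inequality this happens with probability at least $pq/4-\cO(\ell^2q^2)$. Restarting all statistics in successive blocks produces independent trials of this kind. The mean time to false alarm therefore forces
\[
pq/4-\cO(\ell^2q^2)\le\cO(\ell/\gamma),
\]
which proves the claim.

Now let $S=\{1,\dots,k\}$ and $0<s\le s_1$. Suppose that $\theta_R\le s$, that all CUSUMs in $S$ stay below $b$, and that one of them stays at or below $x$ on $[0,s]$. By symmetry and monotonicity, \eqref{section} occurs. Hence
\[
P_S(\theta_R>s)\ge P_S\Big(\min_{i\in S}\max_{r\le s}y_i(r)\le x\Big)-\cO(1/\ell).
\]
Put $x'=x-K\log\ell$. Condition on the endpoints $u_i(s)$, $i\in S$, and suppose that the smallest is at most $x'$. The corresponding path is a Brownian bridge with variance parameter $2$. Its largest upward increment is $\max_{r\le s}y_i(r)$, and is nondecreasing in the endpoint. With endpoint $x'$, this increment can exceed $x$ only if the bridge leaves $[-(x-x')/2,(x+x')/2]$. By the reflection principle, that has probability at most
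\[
2\exp\Big(-\frac{x^2-(x')^2}{4s}\Big)\le\frac1\ell
\]
for a large enough $K=K(a)$. Thus $P_S(\theta_R>s)\ge F_{x'}(s)-\cO(1/\ell)$. Lemma \ref{passage}(ii) gives $J(\theta_R)\ge d(H)-\cO(\log\ell)$.
\end{proof}

\subsection{General observation laws}

Detuning is not peculiar to Brownian noise. In this subsection only, time is discrete and all observations are independent. Sensor $i$ has density $f_0$ at times $1\le n\le\tau_i$ and $f_1$ afterwards, where $f_0$ and $f_1$ are fixed, distinct and equivalent. We define $J$ with $A_n=n$, and read the local constraint as $P_\bt(T=n)\le1/\gamma$ for all $n$ and all harmless $\bt$. Put
\[
\psi(\lambda)=-\log\int f_0^{1-\lambda}f_1^\lambda.
\]
Then $\psi(\lambda)/(1-\lambda)$ is the R\'enyi divergence of order $\lambda$ of $f_1$ from $f_0$.

\begin{theorem}\label{renyi}
Suppose that $(\log k)/\ell\to b\in(0,\infty)$ and $(\log m)/\ell\to c\in[0,\infty)$. Then
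\[
\frac{\Jl}{\log\gamma}\longrightarrow\Delta:=\min_{0<\lambda<1}\frac{(1-\lambda)(1+c)+\lambda b}{\psi(\lambda)}.
\]
The limit is attained by voting, with threshold $H$, among CUSUMs designed for a change from $f_0$ to $f_\lambda=e^{\psi(\lambda)}f_0^{1-\lambda}f_1^\lambda$, where $\lambda$ is the minimizer.
\end{theorem}

\begin{proof}
The function $\psi$ is smooth and strictly concave on $(0,1)$ and tends to zero at both ends. The minimum is therefore attained at an interior point $\lambda$, where $-\Delta\psi'(\lambda)=1+c-b$. Let $\Sigma_n$ denote the sum of $n$ values of $\log(f_1/f_0)$ at one sensor.

The proposed CUSUM is built from $\lambda\Sigma_n+n\psi(\lambda)$, whose exponential is a martingale under $f_0$. By time reversal and Doob's inequality, an unchanged CUSUM is at least $H$ at a given time with probability at most $e^{-H}$. The constraint follows as in Proposition \ref{voteprop}(i). Under $f_1$, Chernoff's bound gives
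\[
P\big(\lambda\Sigma_n+n\psi(\lambda)<H\big)\le\exp\Big(\frac{(1-\lambda)H-n\psi(\lambda)}\lambda\Big).
\]
This is $o(1/k)$ for $n=\lceil(\Delta+\epsilon)\ell\rceil$ and any fixed $\epsilon>0$. Successive blocks of length $n$ give a delay of at most $n(1+o(1))$.

For the converse, take $n=\lfloor(\Delta-\epsilon)\ell\rfloor$ and $z=\gamma^{1-\eta}$, with $\epsilon,\eta>0$ small. Apply Lemma \ref{test} to the event $\{T\le n\}$, with $Y_i$ the first $n$ observations of sensor $i$. The second term in \eqref{testineq} tends to zero. So does the third, which equals $\gamma^{-1+\epsilon\psi(\lambda)+\lambda\eta+o(1)}$.

For the first term, choose $\lambda'$ near $\lambda$ with $-(\Delta-\epsilon)\psi'(\lambda')=1+c-b-2\eta$. Under $f_{\lambda'}$ we have $\Sigma_n/\ell\to1+c-b-2\eta$ in probability. The likelihood ratio of $f_1$ to $f_{\lambda'}$ on $n$ observations is $\exp((1-\lambda')\Sigma_n-n\psi(\lambda'))$. Therefore, under $f_1$,
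\[
P\big(\Sigma_n\le\log(mz/k)\big)\ge\gamma^{-q-o(1)},
\]
where, by the definition of $\Delta$,
\[
q=(\Delta-\epsilon)\psi(\lambda')-(1-\lambda')(1+c-b-2\eta)\le b-\epsilon\psi(\lambda')+2\eta.
\]
If $\eta$ is small relative to $\epsilon$, then $q<b$, and the first term in \eqref{testineq} tends to one. Hence $J(T)\ge n(1-o(1))$. Let $\epsilon\downarrow0$.
\end{proof}

\section{The constraint on the mean time to a false alarm}

We return to the coupled It\^o model, with equal strengths. Under \eqref{mean}, a rule can accept a higher risk of a false alarm on a limited number of occasions. We show that this removes the cost of waiting for the slowest sensor. The following lemma says that two unchanged CUSUMs are rarely large together, even at a stopping time.

\begin{lemma}\label{pair}
For $0<p<1$ there is a constant $C_p$ such that, for $i\ne j$ and every integrable stopping time $\theta$,
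\[
E\exp\big(p(\bar y_i(\theta)+\bar y_j(\theta))\big)\le C_p(1+E\theta).
\]
\end{lemma}

\begin{proposition}\label{meanlower}
Uniformly over $1\le k\le N\le\gamma^a$, we have $\Jm\ge H-1-o(1)$.
\end{proposition}

\begin{proof}
Let $T$ satisfy \eqref{mean}, with $J=J(T)<\infty$. Work under $P=P_U$ for a fixed $(k-1)$-set $U$, and let $i,j$ range over the other $m$ sensors. Choose a finite $s_0$ such that $\theta=A_T\wedge s_0$ has mean $\gamma-1$. Put $W_i=e^{y_i(\theta)}$ and $W=\sum_iW_i$.

We first follow \cite{Mous}. A change in sensor $i$ at time $t$ is the $k$-th change, so Girsanov's formula gives
\[
E\Big\{\int_{t\wedge T}^Te^{u_i(A_r)-u_i(A_t)}\,dA_r\Bigm|\F_t\Big\}\le J.
\]
This extends to stopping times with countably many values. It extends to all finite stopping times by approximation from above and Fatou's lemma. Apply it at $A^{-1}_{\rho_z}$, where $\rho_z=\inf\{s:u_i(s)=-z\}$ and $z\ge0$. We obtain
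\[
E\int_{\rho_z\wedge\theta}^\theta e^{u_i(s)+z}\,ds\le J\,P(\rho_z<\theta).
\]
Integrate over $z>0$ and add the inequality for $z=0$. With $n_i(s)=-\min_{r\le s}u_i(r)$, this gives
\[
E\int_0^\theta e^{y_i(s)}\,ds\le J\big(1+En_i(\theta)\big).
\]
Since $\theta$ is bounded, It\^o's formula shows that the left side equals $E\{W_i\log W_i-W_i+1\}$, and that $EW_i=1+En_i(\theta)$. Also $En_i(\theta)\ge-Eu_i(\theta)=\gamma-1$. Summing over $i$,
\begin{equation}\label{entropy}
(J+1)EW\ge E\sum_iW_i\log W_i,\qquad EW\ge m\gamma.
\end{equation}

It remains to compare $\sum W_i\log W_i$ with $W\log W$. They coincide if $m=1$. Otherwise let $W'=W-\max_iW_i$. Separating the largest term gives
\[
\sum_iW_i\log\frac W{W_i}\le W'+W'\log m+W'\log\frac W{W'}\le(2+\log m)\sqrt{WW'}.
\]
Moreover, $WW'\le\sum_{i\ne j}W_iW_j$. For $\frac12<p<1$, Jensen's inequality and Lemma \ref{pair} yield
\[
E\sqrt{WW'}\le\Big(\sum_{i\ne j}E(W_iW_j)^p\Big)^{1/(2p)}\le(C_pm^2\gamma)^{1/(2p)}.
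\]
This is $\cO(m\gamma^{3/4})$ if $p=p(a)$ is close enough to $1$. Since $E\{W\log W\}\ge EW\log EW$, \eqref{entropy} gives $J+1\ge H-\cO(\ell\gamma^{-1/4})$.
\end{proof}

\begin{proposition}\label{twolevel}
If $\log N=o(\ell)$, then $\Jm\le H-1+o(1)$.
\end{proposition}

\begin{proof}
Let $h=H+1/\ell$ and $\eta_i=\inf\{s:y_i(s)=h\}$. Say that sensor $i$ \emph{qualifies} at time $s$ if $\eta_i\le s$ or $y_i(s)\ge3h/4$. Let $\theta$ be the first of the times $\eta_1,\dots,\eta_N$ at which at least $k$ sensors qualify. The lower threshold is thus consulted at most $N$ times.

For a finite stopping time $\rho$, let $\Omega_\rho$ be the event that $\sqrt2B_1,\dots,\sqrt2B_N$ all have oscillation at most $h/10$ on $[\rho,\rho+2h]$. Then $P(\Omega_\rho^c\mid\G_\rho)\le2Ne^{-h/3200}$. On $\Omega_\rho$, for $0\le s\le2h$,
\begin{equation}\label{fluid}
\begin{aligned}
|y_i(\rho+s)-y_i(\rho)-s|&\le h/10&&\text{if }\sigma_i\le\rho,\\
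y_i(\rho+s)&\le(y_i(\rho)-s)^++h/10&&\text{if }\sigma_i=\infty.
\end{aligned}
\end{equation}
Write $g(y)=e^y-y-1$. By It\^o's formula, $g(y_i(s))-s$ is a martingale before the change, and $g(-y_i(s))-s$ is one after it.

\emph{Delay.} Let $S$ consist of $k$ sensors changed by $\sigma$. On $\{\theta>\sigma\}$, some $i\in S$ has $\eta_i>\sigma$. Among these sensors choose $j$ with the smallest $y_j(\sigma)$. On $\Omega_\sigma$, \eqref{fluid} shows that $\eta_j\le\sigma+2h$ and that each of these sensors has $y_i(\eta_j)\ge4h/5$. Hence $\theta\le\eta_j$ on $\Omega_\sigma$.

The conditional mean of $\eta_j-\sigma$ is at most $g(-h)$. On $\Omega_\sigma^c$ use $\theta-\sigma\le\sum_{i\in S}(\eta_i-\sigma)^+$, which has conditional $L^2$ norm $\cO(Nh)$. The Cauchy--Schwarz inequality gives $J(\theta)\le h-1+o(1)$.

\emph{False alarms.} Let $Q$ be a set of $m$ sensors that never change, and put $\eta_Q=\min_{i\in Q}\eta_i$. Optional stopping, applied to the sum over $Q$ and then to a single sensor, gives
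\[
g(h)/m\le E\eta_Q\le g(h),\qquad E(\eta_Q-\theta)^+\le g(h)P(\theta<\eta_Q).
\]
If $\theta<\eta_Q$, then $\theta=\eta_j$ for some $j\notin Q$, and $y_i(\eta_j)\ge3h/4$ for some $i\in Q$. If $\eta_j\le\sigma_j$, then $\bar y_i+\bar y_j\ge7h/4$ at time $\eta_j$. If $\sigma_j<\eta_j$ and $\Omega_{\sigma_j}$ occurs, then \eqref{fluid} with $s=\eta_j-\sigma_j$ gives
\[
y_i(\sigma_j)-s\ge0.65h,\qquad y_j(\sigma_j)+s\ge0.9h.
\]
In both cases $\bar y_i+\bar y_j$ reaches $3h/2$ before $\eta_Q$. By Lemma \ref{pair} with $p=3/4$, this has probability $\cO(e^{-h/8})$ for each pair. Thus $P(\theta<\eta_Q)=\cO(N^2e^{-h/3200})$, and
\[
E\theta\ge\frac{g(h)}m\big(1-\cO(N^3e^{-h/3200})\big)\ge\gamma
\]
for large $\gamma$.
\end{proof}

When $N$ is a large power of $\gamma$, the event $\Omega_\rho$ is no longer likely. We then test whether \emph{almost} all of the missing changes have occurred, and respond by stopping at random.

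\begin{proposition}\label{randomized}
Uniformly over $1\le k\le N\le\gamma^a$, we have $\Jm\le H+\cO(1)$.
\end{proposition}

\begin{proof}
\emph{The rule.} Choose $\delta=\delta(a)\in(0,1)$ so small that
\[
s_0:=\big(\sqrt{H-\ell/4}+\sqrt{2\delta\ell}\big)^2\le H-\ell/8.
\]
Put $s_1=64(a+2)\ell$. Let $V$ be ordinary voting with threshold $h=H+\log(4C_0M)$, where the constant $M=M(a)$ is chosen below. For large $\gamma$ we have $s_1\ge2h$.

At an integer time $n$, call sensor $i$ \emph{confirmed} if $y_i(n)\ge4s_1$. Say that it \emph{passes} at $n$ if
\[
X_i(n+s_0)-X_i(n)\ge2\sqrt{s_0(H-\ell/4)}.
\]
Noise alone produces a pass with probability at most $\gamma^{-3/4}/m$. A sensor changed by time $n$ fails to pass with conditional probability at most $\gamma^{-2\delta}$.

Let $r_n$ be $k$ minus the number of confirmed sensors, and let $z_n=\lfloor r_n\gamma^{-\delta}\rfloor$. Call $n$ \emph{flagged} if $r_n\ge2$ and at least $r_n-z_n$ unconfirmed sensors pass at $n$. From $B_0(n+1)-B_0(n)$, form a coin with success probability $8/\ell$. The rule $\theta$ stops at $n+s_0$ if $n$ is flagged and its coin succeeds. It stops at $V$ if it has not stopped earlier.

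\emph{Delay.} Condition on $\G_\sigma$, and let $S$ consist of $k$ sensors changed by $\sigma$. Except with probability $2Ne^{-s_1/64}\le1/\gamma$, every $\sqrt2B_i$, $i\ge1$, has oscillation at most $s_1/2$ on $[\sigma,\sigma+s_1]$. On this event each CUSUM moves by at most $3s_1/2$ during the interval. All CUSUMs in $S$ end it at or above $h$, so $V\le\sigma+s_1$. Repeating this argument on successive intervals shows that $(V-\sigma)^+$ has $L^2$ norm $\cO(\ell)$. Events of probability $\cO(\ell\gamma^{-\delta})$ therefore contribute $o(1)$ to the delay, and we discard them.

Suppose first that $k-1$ sensors have $y_i(\sigma)\ge2s_1$. They remain at or above $h$ throughout the interval. Choose $j\in S$ outside these $k-1$ sensors. The rule stops no later than the first time after $\sigma$ at which $y_j\ge h$, and the mean wait for this is at most $h$.

Otherwise at most $k-2$ sensors can be confirmed during the interval. Thus $r_n\ge2$ for each integer $n\in[\sigma,\sigma+s_1]$. At time $n$, at least $r_n$ members of $S$ are unconfirmed; select $r_n$ of them. By Markov's inequality, the probability that more than $z_n$ of these fail to pass is at most $\gamma^{-\delta}$. We may therefore assume that every integer in the interval is flagged. Let $n_*$ be the first integer $n\ge\sigma$ whose coin succeeds. Then $\theta\le n_*+s_0$, and the mean of $n_*+s_0-\sigma$ is at most $\ell/8+s_0\le H$. In both cases the delay is at most $h+o(1)$.

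\emph{False alarms.} Fix a harmless $\bt$ and relabel the sensors so that $\tau_1\ge\dots\ge\tau_N$. The unchanged sensors always form an initial segment of this list. Consider four events.
\begin{enumerate}
\item[(a)] No $\bar y_i$ reaches $4s_1$ by time $M\gamma$.
\item[(b)] For each sensor that changes, $y_i(s)\ge4s_1$ for all $s\ge\sigma_i+8s_1$.
\item[(c)] For all integers $n\le M\gamma$ and $2\le j\le k$, fewer than $j/2+1$ of the first $m-1+j$ sensors would pass at $n$ on their noise alone.
\item[(d)] $V>M\gamma$.
\end{enumerate}
By Lemma \ref{tail}, (a) fails with probability $o(1)$ and (d) with probability at most $\frac14+o(1)$. Failure of (b) for sensor $i$ requires
\[
\sqrt2\big(B_i(\sigma_i+s)-B_i(\sigma_i)\big)<-s/4-2s_1
\]
for some $s$. This has probability at most $e^{-s_1/2}$, so (b) fails with probability $o(1)$. For (c), put $f=\lceil j/2\rceil+1$. Since $m-1+j\le mj$, the failure probability for given $n,j$ is at most
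\[
\binom{m-1+j}f\big(\gamma^{-3/4}/m\big)^f\le(2e\gamma^{-3/4})^f.
\]
The sum over $n$ and $j$ is $\cO(M\gamma^{-1/2})$. Thus all four events hold with probability at least $\frac12$ for large $\gamma$.

Assume that they hold, and let $n\le M\gamma$ be flagged. Suppose that exactly $k-j$ sensors have changed before $n+s_0$; here $j\ge1$. By (a), exactly $r_n-j$ of them are unconfirmed at $n$. Hence at least $j-z_n$ of the $m-1+j$ unchanged sensors pass. Event (c) forces $j\le2z_n+1$. By (b),
\[
r_{n'}\le2z_n+1\qquad\text{for all }n'\ge n+9s_1.
\]
If $z_n=0$, no such $n'$ is flagged. If $z_n\ge1$, then $r_{n'}\le3\gamma^{-\delta}r_n$. Since $r_n\le\gamma^a$, the flagged integers up to $M\gamma$ lie in at most $a/\delta+2$ intervals of length $9s_1$. Their number is at most $K\ell$, where $K=K(a)$ does not depend on $M$.

The coins are independent of the sensor observations. All coins at these flagged integers therefore fail with conditional probability at least $(1-8/\ell)^{K\ell}\ge e^{-9K}$. It follows that $E\theta\ge\frac12e^{-9K}M\gamma$. Take $M=2e^{9K}$.
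\end{proof}

\begin{theorem}\label{meanthm}
For equal strengths, uniformly over $1\le k\le N\le\gamma^a$,
\[
\Jm=\log((N-k+1)\gamma)+\cO(1).
\]
If $\log N=o(\log\gamma)$, and in particular if $N$ is fixed, then
\[
\Jm=\log((N-k+1)\gamma)-1+o(1).
\]
\end{theorem}

\begin{proof}
Combine Propositions \ref{meanlower}, \ref{twolevel} and \ref{randomized}.
\end{proof}

\begin{remark}
For $k=1$, the rule of Proposition \ref{twolevel} is the $N$-CUSUM rule, so the gap of $\log N$ left in \cite{ZHSP} for equal strengths closes in its favor. For fixed $N\ge k\ge2$, Theorems \ref{ordinary} and \ref{meanthm} show that voting and the Spartan CUSUM exceed the optimum under the mean constraint by at least $(2\mu_k+o(1))\sqrt{\log\gamma}$.
\end{remark}

\begin{remark}
The rule of Proposition \ref{randomized} meets \eqref{mean} without keeping the probability of an alarm small after a burst of harmless changes. This is a reason to prefer \eqref{loc} in large networks. Mei \cite{Mei} discusses other limitations of the mean time to a false alarm.
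\end{remark}

\section{Conclusion}

We have determined the optimal delay for the $k$-th of at most polynomially many changes. For equal strengths and the local constraint, it is the square of a sum of two terms. The term $\sqrt{\log(m\gamma)}$ accounts for the unchanged sensors, and $\mu_k$ accounts for the slowest changed one. Local CUSUMs and a vote attain this delay to within $\cO(\log\log\gamma)$, provided the CUSUMs are tuned as in \eqref{D}. Under the mean constraint the second term disappears, so the two constraints can lead to different first-order answers. We have not determined the $\log\log\gamma$ term in Theorem \ref{main}, or the bounded remainder in Theorem \ref{meanthm} when $N$ is a power of $\gamma$.

\appendix

\section{Proof of Lemma \ref{clock}}

Let $M_0=\int\alpha^{(1)}dZ^{(0)}$ and $M_i=\beta_i^{-1}\int\alpha^{(i)}dw^{(i)}$ for $i\ge1$. These are continuous local martingales with $\langle M_i,M_j\rangle=2\delta_{ij}A$. Since $A_\infty=\infty$, time change and L\'evy's characterization \cite[Chapters IV and V]{RY} show that the processes $B_i(s)=M_i(A^{-1}_s)/\sqrt2$ form a standard Brownian motion. The drift of $X_i$ is $2\beta_i(s-\sigma_i)^+$ by Assumption 1.

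Given the sensor paths, $M_0$ is a Wiener integral with a deterministic integrand. Hence $B_0$ is a Brownian motion conditionally on those paths, which proves independence. The stopping time $A^{-1}_s$ is finite under every $P_S$, so evaluating the Girsanov density there gives \eqref{LR}. The remaining assertions follow from $\{A_T\le s\}=\{T\le A^{-1}_s\}$ and from the choice $T=A^{-1}_\theta$.

\section{Proof of Lemma \ref{tail}}

By time reversal, $\bar y_i^\lambda(s)$ has the law of $\max_{r\le s}\bar v_i^\lambda(r)$. Since $\exp(\bar v_i^\lambda)$ is a martingale, $P(\bar y_i^\lambda(s)\ge x)\le e^{-x}$ for every real $x$. On $[s,s+1]$ the CUSUM is at most $\bar y_i^\lambda(s)+\zeta$, where
\[
\zeta=2\sqrt{2(1+a)}\max_{r\le1}|B_i(s+r)-B_i(s)|
\]
is independent of $\bar y_i^\lambda(s)$. The first assertion follows with $C_0=Ee^\zeta$.

For the second, change measure at the first passage time to $x$. For $s\ge x$ this gives
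\[
P(\bar y_i(s)\ge x)=e^{-x}P\Big(\max_{r\le s}\big(r+\sqrt2B_i(r)\big)\ge x\Big)\ge\tfrac12e^{-x}.
\]

\section{Proof of Lemma \ref{passage}}

Let $\mathcal E=\{|\xi-\mu|\le\ell^{1/4}\}$ and $\chi(z)=(z+\sqrt{z^2+x})^2$. We have $\mu=\cO(\sqrt\ell)$ and $|x|=\cO(\ell)$. For $|z-\mu|\le\ell^{1/4}$, the quantity $z^2+x$ is comparable to $\ell$, so $\chi'(z)=\cO(\sqrt\ell)$ and $\chi''(z)=\cO(1)$. Taylor's formula, $E\xi=\mu$ and \eqref{gauss} give
\[
E\{\chi(\xi);\mathcal E\}=d(x)+\cO(1),\qquad \chi(\xi)=d(x)+\cO(\ell^{3/4})\ \text{ on }\mathcal E.
\]

The inequality $s-2\sqrt s\,\xi\le x$ is equivalent to $(\sqrt s-\xi)^2\le\xi^2+x$. On $\mathcal E$ it implies $s\le\chi(\xi)$, and it always implies $s\le(2|\xi|+\sqrt{|x|})^2$. The contribution of $\mathcal E^c$ to $\int_0^\infty F_x(s)\,ds$ is thus $o(1)$ by \eqref{gauss}. This proves (i).

For (ii), put $s_\pm=d(x)\pm\ell^{4/5}$. For large $\gamma$, on $\mathcal E$,
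\[
\xi-\sqrt{\xi^2+x}\le\mu\le\sqrt{s_-},\qquad s_-\le\chi(\xi)\le s_+.
\]
Hence $F_x(s)\ge P(\mathcal E,\ \chi(\xi)\ge s)$ for $s\in[s_-,s_+]$. Therefore
\[
E\Theta\ge s_-P(\Theta>s_-)+\int_{s_-}^{s_+}P(\Theta>s)\,ds\ge E\{\chi(\xi);\mathcal E\}-\cO(1).
\]

\section{Proof of Lemma \ref{pair}}

The pair $(\bar y_i,\bar y_j)$ has generator $\mathcal L=\partial_1^2-\partial_1+\partial_2^2-\partial_2$, with normal reflection on the axes. Put $c=4/(1-p)$, $\phi(y)=\sqrt{y^2+c^2}$ and $\Phi(y,y')=\exp(p\phi(y)+p\phi(y'))$. Then $\phi'(0)=0$, $0\le\phi'\le1$ and $\phi''\le1/c$. The reflection terms in It\^o's formula vanish, and
\[
\mathcal L\Phi\le p(1-p)\big(\tfrac12-\phi'(y)-\phi'(y')\big)\Phi.
\]
The right side is negative outside a compact set, so it is bounded above by a constant depending only on $p$. Localization and Fatou's lemma give $E\Phi(\bar y_i(\theta),\bar y_j(\theta))\le C_p(1+E\theta)$. The claim follows because $\phi(y)\ge y$.

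\end{document}
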